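# Riemannian Pursuit for Matrix Completion without Assumptions on the Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion is the main application of Riemannian Pursuit (RP), a method of Tan et al. (2014) that alternates greedy rank increments with fixed-rank Riemannian optimization. Its convergence theorem, however, covers completion only if the iterates are assumed to stay incoherent, and it yields neither exact recovery nor the true rank. In this paper, we remove that assumption. With simple safeguards on its parameters, RP recovers a $\mu$-incoherent $n\times n$ matrix of unknown rank $r$ from $O(\mu r^3n\log n)$ random entries in at most $r$ outer iterations. The result holds for every condition number and needs no spectral gap, regularization or sample splitting. Each outer iterate is nearly a best approximation of its rank, and the linear rate that we obtain is sharp.

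## 1. Introduction

Many tasks in collaborative filtering and signal processing ask for a large matrix of which only a few entries are known. The matrix completion (MC) problem is as follows.

**Definition 1.** *Let $\widehat X\in\mathbb R^{m\times n}$ have unknown rank $r\ge1$, and let $B=\widehat X+e$, where $e$ is noise. Each entry of $B$ is observed independently with probability $p$. Let $P_\Xi$ set to zero all entries outside the observed set $\Xi$. The task is to recover $\widehat X$ from the objective*

$$f(X)=\frac1{2p}\|P_\Xi(B-X)\|_F^2. \tag{1}$$

Nuclear-norm methods solve this problem from few entries but are expensive on large matrices. Fixed-rank Riemannian methods (Vandereycken, 2013) are cheaper, but they need the rank as input and can be slow when $\widehat X$ is ill-conditioned. Tan et al. (2014) designed RP for these two difficulties. It raises the rank by $\rho$ and then runs a nonlinear Riemannian conjugate gradient (NRCG) method at the new rank.

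Their Theorem 1 assumes a restricted isometry property (RIP) of order $r+2\iota\rho$ with constant below $1/2$. It states that, for $t<\iota$ and while $f(X^t)$ exceeds a multiple of the noise energy,

$$f(X^{t+1})\le(1-c\rho/r)\,f(X^t),$$

where $c$ is less than half of the smallest warm-start step size.

This theorem leaves two gaps. *Firstly*, entry sampling does not satisfy the RIP. To apply the theorem to MC, its authors must assume that all iterates are incoherent. Even this does not directly give the required isometry, since a difference of incoherent matrices can be coherent (Ding & Chen, 2020). *Secondly*, the bound becomes small only when the rank $t\rho$ is far above $r$. It therefore explains neither exact recovery nor rank detection.

We close both gaps for MC. Our contributions are as follows.

1) We prove that all inner and outer iterates stay incoherent, and that sampling is nearly isometric on their errors. The only hypotheses concern $\widehat X$, $p$ and the noise.

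2) We prove the rate $1-(1-\delta)\rho_t/(r-k_t)$, where $k_t$ is the current rank, $\rho_t$ is the increment and $\delta>0$ is arbitrarily small. The rank never exceeds $r$. Without noise, RP ends at $\widehat X$, whatever the singular values are.

3) We construct a seminorm, depending on the sample, in which the sampling error is a contraction. It handles arbitrary data-dependent rotations of the singular vectors, which occur when RP passes through a rank with no spectral gap.

## 2. Notations and Preliminaries

We assume $3\le m\le n$. The spectral and Euclidean norms are written $\|\cdot\|$, and the nuclear norm $\|\cdot\|_*$. The $i$th row of $F$, as a column vector, is $F_i$. The smallest nonzero singular value of $X$ is $\sigma_{\min}(X)$. A rank-$k$ truncated SVD of $Y$ is $\mathcal P_k(Y)$, with ties broken arbitrarily. The notation $O(\cdot)$ hides only absolute constants.

The singular values of $\widehat X$ are $\sigma_1\ge\dots\ge\sigma_r>0$, with $\sigma_j=0$ for $j>r$. We put

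$$T_k=\sum_{j>k}\sigma_j^2=\min_{\operatorname{rank}X\le k}\|X-\widehat X\|_F^2 .$$

### 2.1. Incoherence and Noise

Let $\widehat U$ and $\widehat V$ be orthonormal bases of the column and row spaces of $\widehat X$. We use the standard incoherence condition (Candès & Recht, 2009):

$$\|\widehat U_i\|^2\le\mu r/m,\qquad \|\widehat V_j\|^2\le\mu r/n\qquad\text{for all }i,j. \tag{2}$$

It is implied by the entrywise condition in Tan et al. (2014). The noise entries are independent of each other and of $\Xi$, have mean zero, and satisfy $|e_{ij}|\le\varsigma$.

### 2.2. Geometry of Fixed-Rank Matrices

Let $X=U\Sigma V^{\mathsf T}$ be a compact SVD of rank $k$. The projection onto the tangent space at $X$ is

$$P_X(Z)=ZVV^{\mathsf T}+UU^{\mathsf T}Z(I-VV^{\mathsf T}), \tag{3}$$

with $P_0=0$. A tangent vector $\xi$ is retracted to $\mathcal P_k(X+\xi)$. We write

$$G=p^{-1}P_\Xi(B-X),\qquad \Gamma=P_X(G),\qquad Q=G-\Gamma .$$

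Thus $G$ is the negative gradient, $\Gamma$ is the negative Riemannian gradient, and $Q$ is the normal component.

## 3. Riemannian Pursuit

The method is stated in Algorithms 1 and 2. Every iteration uses all the observed entries.

**Algorithm 1** RP for MC.

**Require:** Rank increase $\rho\ge1$, threshold $\eta\in[1/2,1]$, noise tolerance $\nu\ge0$.

1. Set $X^0=0$, $k_0=0$ and $t=0$.
2. Compute $\Gamma$ and $Q$ at $X^t$. Stop if $\|Q\|\le2\nu$.
3. (Active-subspace search.) Let $\rho_t=\min\{\rho,\ \#\{j:\sigma_j(Q)\ge\eta\|Q\|\}\}$. Set $Q_+=\mathcal P_{\rho_t}(Q)$ and $k_{t+1}=k_t+\rho_t$.
4. (Warm start.) Set $X_0=\mathcal P_{k_{t+1}}(X^t+\Gamma+Q_+)$.
5. (Master problem.) Set $X^{t+1}=\mathrm{NRCG}(X_0)$, increase $t$ by one, and go to Step 2.

**Algorithm 2** NRCG$(X_0)$ at rank $k$.

**Require:** $L=\lceil100\log n\rceil$ and $0<\epsilon_{in}\le(pm)^{-2}$. Set $\zeta_{-1}=0$ and repeat for $l=0,1,\dots$

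1. Compute $\Gamma_l$ at $X_l$. Return $X_l$ if $l\ge L$ and $\|\Gamma_j\|_F^2\le\epsilon_{in}f(X_j)$ for all $l-L\le j\le l$.
2. Set $\zeta_l=\Gamma_l+\beta_lP_{X_l}(\zeta_{l-1})$, using any $\beta_l$ with $|\beta_l|\le\frac14$ and $\|\zeta_l-\Gamma_l\|_F\le\frac12\|\Gamma_l\|_F$.
3. Set $X_{l+1}=\mathcal P_k(X_l+\theta_l\zeta_l)$, using any $\theta_l\in[\frac18,1]$ with $f(X_{l+1})\le f(X_l)-\frac14\theta_l\langle\Gamma_l,\zeta_l\rangle$.

If NRCG never returns, we will show that its iterates converge to a zero of $f$. That limit is then taken as its output, and RP stops.

**Main Theoretical Results.** The proofs are given in the Appendix.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$, let $\widehat X$ satisfy (2), and suppose that*

$$p\ge\frac{C\mu r^3\log n}{\delta^2m},\qquad \nu\ge\frac{C\varsigma}{\delta}\sqrt{\frac{\mu rn\log n}{p}}. \tag{4}$$

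*With probability at least $1-n^{-10}$, for all permitted choices in Algorithms 1 and 2, RP is well defined and stops at some $t=\iota\le r$. Moreover:*

*(a) Every inner or outer iterate $X=U\Sigma V^{\mathsf T}$ has rank at most $r$. It satisfies $\|U_i\|^2\le8\mu r/m$, $\|V_j\|^2\le8\mu r/n$, and*

$$(1-\delta)\|X-\widehat X\|_F^2\le p^{-1}\|P_\Xi(X-\widehat X)\|_F^2\le(1+\delta)\|X-\widehat X\|_F^2 .$$

*(b) For $t<\iota$,*

$$f(X^{t+1})-f(\widehat X)\le\Big(1-\frac{(1-\delta)\rho_t}{r-k_t}\Big)\big(f(X^t)-f(\widehat X)\big). \tag{5}$$

*If $\rho_t<\rho$, then also $\sigma_{k_{t+1}+1}\le(\eta+\delta)\sigma_{k_t+1}$.*

*(c) For $t\le\iota$,*

$$\|X^t-\widehat X\|_F^2\le T_{k_t}+\delta(\sigma_{k_t+1}+\nu)^2,\qquad \max_{i,j}|X^t_{ij}-\widehat X_{ij}|\le\frac{7\mu r}{\sqrt{mn}}(\sigma_{k_t+1}+\nu). \tag{6}$$

*(d) The output satisfies $\|X^\iota-\widehat X\|\le3\nu$. If $\sigma_r>3\nu$, its rank is exactly $r$.*

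**Corollary 1.** *Let $\varsigma=\nu=0$. On the event of Theorem 1, $X^\iota=\widehat X$, and $\iota=r$ if $\rho=1$. For every $j\ge1$, the relative Frobenius error is at most $2^{-j}$ after a total of $O(j\,\epsilon_{in}^{-1}\log n)$ inner steps.*

### 3.1. Safeguards and Stopping Conditions

Our version of RP differs from that of Tan et al. (2014) in the following respects.

- The warm start uses step size $1$ in the normalization (1).
- Their threshold rule for selecting $\rho$ is applied to the current $Q$, as a cap on the increment. The cap has no effect when $\rho=1$. Without it, a larger $\rho$ could skip the rank $r$.
- The bounds on $\beta_l$ and $\theta_l$ replace their strong Wolfe search. For example, one may shrink the Fletcher–Reeves coefficient until it is permitted, and try $\theta_l=1,\frac12,\frac14,\frac18$ in turn.
- The stopping tests use $\Gamma$ and $Q$.

In the noiseless case, the algorithm needs no information about $r$, $\mu$ or the singular values.

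### 3.2. Comparison with the Earlier Guarantee

Firstly, part (a) proves what the earlier theorem had to assume. The event in Theorem 1 depends on $\widehat X$ only through its row and column spaces. The conclusion therefore holds simultaneously for all matrices with those spaces, even if they are chosen after $\Xi$ is seen.

Secondly, the rate (5) involves the missing rank $r-k_t$ in place of $r$, and its constant is sharp as $\delta\to0$. Indeed, take $p=1$, no noise, and $\sigma_1=\dots=\sigma_r$. Then $2f(X^t)=(r-k_t)\sigma_1^2$, so the ratio is exactly $1-\rho_t/(r-k_t)$.

Thirdly, the guarantee extends below the noise energy. For noise entries of size $\varsigma$, the earlier theorem stops at a squared error of order $\varsigma^2mn$. For constant $\delta$ and the smallest permitted $\nu$, part (d) gives $\|X^\iota-\widehat X\|_F^2=O(\varsigma^2\mu r^2n\log n/p)$.

Theorem 1 concerns entry sampling and independent noise. It does not replace the earlier theorem for general RIP operators or arbitrary noise.

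## 4. Related Studies

Greedy low-rank methods include GECO (Shalev-Shwartz et al., 2011), whose analysis was sharpened by Axiotis & Sviridenko (2021). The resulting linear rate needs restricted strong convexity, which fails for MC, and the rank bound grows with the target accuracy. Wang et al. (2015) prove linear decay of the observed residual for rank-one matrix pursuit, which does not control the missing entries. Rank-increasing methods for MC were also proposed by Keshavan & Oh (2009) and Gao & Absil (2022). To our knowledge, no exact completion guarantee was known for RP.

For fixed-rank Riemannian methods, Wei et al. (2020) prove recovery with polynomial dependence on $\kappa=\sigma_1/\sigma_r$. They also use a safeguarded conjugate gradient direction. Cai et al. (2026) reach $O(\mu rn\log n\log(2\mu r\kappa))$ entries, with known rank and an initialization analyzed on split samples.

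The closest earlier result is the stagewise singular value projection of Jain & Netrapalli (2015), which followed the deflation method of Hardt & Wootters (2014). It raises the rank in stages and needs $O(r^5n\log^3n)$ entries for bounded $\mu$, independently of $\kappa$. It uses fresh samples within each stage. The idea of measuring the error of stage $k$ against $\sigma_{k+1}$ comes from these works. Theorem 1 needs fewer entries and no resampling.

Order $\mu rn\log n$ entries are necessary for any method (Candès & Tao, 2010). This order has recently been attained by nuclear-norm minimization (Yan et al., 2026; see also Hariri, 2026) and by a fast nonconvex iteration that reuses its entries (arXiv:2612.47139). These results concern other algorithms. For constant $\delta$, our sample size is optimal in $\mu$, $n$ and $\kappa$, but it exceeds theirs by a factor $r^2$. We make no claim to improve the sample complexity of MC itself.

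Our moment calculation follows the method of Candès & Tao (2010), Erdős et al. (2013) and Jain & Netrapalli (2015). Tree expansions of iterative algorithms appear in Bayati et al. (2015). Bounding the sampling error through the spectral norm of the mask is standard (Bhojanapalli & Jain, 2014). Jain & Netrapalli (2015) also reuse samples once the Frobenius error is very small. We combine these ideas to bound trees of all sizes on one event, and we turn that bound into a seminorm.

## 5. Conclusion

We have shown that RP, with safeguarded parameters, completes an incoherent matrix without any assumption on its iterates. It attains nearly the error of the truncated SVD at each rank that it visits, converges at a sharp linear rate, and stops at the true rank when the singular values exceed the noise tolerance. Whether the factor $r^3$ can be reduced, and whether the safeguards can be dropped, remain open.

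## Appendix: Proofs

We prove Theorem 1 for $\delta$ below an absolute constant and with $O(\delta)$ in place of $\delta$ in the conclusions. Enlarging $C$ then gives the stated form.

Put $\epsilon=\delta/K$, where $K$ is a large absolute constant. No hidden constant depends on $K$, and $C$ is chosen last. Let

$$\alpha=2\mu r/m,\qquad \gamma=C_0\sqrt{r\alpha\log n/p}.$$

With suitably large absolute constants $C_0$ and $C_1$, condition (4) gives

$$3\gamma\sqrt r\le\epsilon,\qquad pm\ge\epsilon^{-2}\mu r^3\log n,\qquad \epsilon\nu\ge C_1\varsigma\sqrt{\mu rn\log n/p}. \tag{7}$$

Since $p\le1$, we also have $n\ge\epsilon^{-2}\mu r^3$ and $\alpha r\le1$.

Define $\mathcal H(D)=p^{-1}P_\Xi(D)-D$ and $N=p^{-1}P_\Xi(e)$. At a point $X$, write

$$E=\widehat X-X,\qquad W=\mathcal H(E)+N,\qquad \Phi(X)=2\big(f(X)-f(\widehat X)\big).$$

Then $G=E+W$, and

$$\Phi(X)=\|E\|_F^2+\langle E,\mathcal H(E)+2N\rangle, \tag{8}$$

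$$\Phi(X+D)=\Phi(X)-2\langle G,D\rangle+\|D\|_F^2+\langle D,\mathcal H(D)\rangle. \tag{9}$$

### A.1. A Uniform Bound for Tree Sums

Let $\mathcal I$ be the disjoint union of the row and column index sets. For a row index $i$ and a column index $j$, put

$$z_i=(\widehat U_i,\sqrt{r/m}),\qquad z_j=(\widehat V_j,\sqrt{r/n}).$$

The weights $w_i=\|z_i\|$, $i\in\mathcal I$, satisfy $\sum_iw_i^2=4r$ and $1/n\le w_i^2\le\alpha$.

Let $\chi_{ij}$ be the indicator of $(i,j)\in\Xi$. Define symmetric arrays on $\mathcal I\times\mathcal I$ by

$$h^{(1)}_{ij}=\chi_{ij}/p-1,\qquad h^{(2)}_{ij}=\chi_{ij}e_{ij}/(p\varsigma).$$

Both vanish when the two indices are on the same side, and $h^{(2)}=0$ if $\varsigma=0$. Variables belonging to different unordered pairs are independent. They are centered, bounded by $1/p$, and have variance at most $1/p$.

A *field* is a map $y$ from $\mathcal I$ to a finite-dimensional Euclidean space. Put $\|y\|_\infty=\max_i\|y(i)\|$ and $\|y\|_w^2=\sum_iw_i^2\|y(i)\|^2$. Call $y$ *small* if $\|y\|_w\le n^{-1/2}$. Define

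$$(y\otimes y')(i)=y(i)\otimes y'(i),\qquad (\mathcal K_cy)(i)=\gamma^{-1}\sum_jh^{(c)}_{ij}\,z_j\otimes z_j\otimes y(j).$$

Let $\mathcal Y$ be the smallest class that contains the constant field $1$ and all small fields, and is closed under $\otimes$, $\mathcal K_1$ and $\mathcal K_2$.

**Lemma 1.** *With probability at least $1-n^{-10}$, the following hold.*

*(i) The matrix $(w_ih^{(c)}_{ij}w_j)_{i,j\in\mathcal I}$ has norm at most $\gamma$ for $c=1,2$.*

*(ii) For all $A\in\mathbb R^{r\times r}$, $\|\widehat U^{\mathsf T}\mathcal H(\widehat UA\widehat V^{\mathsf T})\widehat V\|\le\gamma\|A\|/\sqrt r$. Also, $\|\widehat U^{\mathsf T}N\widehat V\|=O(\varsigma\sqrt{r\log n/p})$ and $|\Xi|\le2pmn$.*

*(iii) Every $y\in\mathcal Y$ satisfies $\|y\|_\infty\le1$.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $S_a$ be independent centered matrices with dimensions at most $2n$. Suppose $\|S_a\|\le R$, and that $\sum\mathbb ES_aS_a^{\mathsf T}$ and $\sum\mathbb ES_a^{\mathsf T}S_a$ have norm at most $v$. Then $\|\sum S_a\|=O(\sqrt{v\log n}+R\log n)$ with probability at least $1-n^{-12}$.

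For (i), take $R=\alpha/p$ and $v=4r\alpha/p$.

For (ii), consider $\sum_{ij}h^{(1)}_{ij}(\widehat U_i\otimes\widehat V_j)(\widehat U_i\otimes\widehat V_j)^{\mathsf T}$. Here $R=v=\alpha^2/p$, so its norm is at most $\gamma\sqrt{\alpha/r}\le\gamma/r$. The first claim follows from $\|A\|_F\le\sqrt r\|A\|$. For the other two claims, use $\sum h^{(2)}_{ij}\widehat U_i\widehat V_j^{\mathsf T}$ with $(R,v)=(\alpha/p,r/p)$, and $\sum h^{(1)}_{ij}$ with $(R,v)=(1/p,mn/p)$.

For (iii), first consider the fields generated from $1$. Each corresponds to an ordered rooted tree $\tau$ with edge labels in $\{1,2\}$. If $\tau$ has $k$ edges, this field is

$$y_\tau(i)=\gamma^{-k}\sum_\phi\ \prod_{uu'\in\tau}h^{(c(uu'))}_{\phi(u)\phi(u')}\bigotimes_{u\ne\mathrm{root}}\big(z_{\phi(u)}\otimes z_{\phi(u)}\big),$$

where $\phi$ maps the vertices to $\mathcal I$ and the root to $i$.

Let $k_*=\lceil12\log_2n\rceil$ and $1\le k\le k_*$. Choose an even $g$ such that $\ell=gk$ lies in $[k_*,3k_*]$. Expand $\|y_\tau(i)\|^g$ as a sum over maps $\phi$ on $g$ copies of $\tau$ glued at the root. Each term is a product of $\ell$ variables $h$, times a deterministic coefficient of modulus at most $\prod_{u\ne\mathrm{root}}w_{\phi(u)}^2$.

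Suppose $\phi$ takes $b+1$ distinct values and uses $b'$ distinct unordered pairs. Its image is connected, so $b\le b'$. The expectation vanishes unless every pair occurs at least twice. In that case $b'\le\ell/2$, and the expectation of the product has modulus at most $p^{b'-\ell}\le p^{b-\ell}$.

There are at most $\binom\ell b\ell^{\ell-b}$ partitions of the vertices into $b+1$ level sets. For a fixed partition, the moduli of the coefficients sum to at most $(4r)^b\alpha^{\ell-b}$. Since $\ell\alpha/p\le4r$, we obtain

$$\mathbb E\|y_\tau(i)\|^g\le\gamma^{-\ell}\sum_{b\le\ell/2}\binom\ell b(4r)^b\Big(\frac{\ell\alpha}p\Big)^{\ell-b}\le\Big(\frac{16r\ell\alpha}{p\gamma^2}\Big)^{\ell/2}\le32^{-\ell}$$

for large $C_0$. Markov's inequality gives $\Pr(\|y_\tau(i)\|>2^{-k})\le16^{-k_*}$. There are at most $8^k$ labelled ordered trees with $k$ edges. Hence, except with probability $4n2^{-k_*}\le4n^{-11}$,

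$$\|y_\tau\|_\infty\le2^{-k}\quad\text{for all trees with }k\le k_*\text{ edges}. \tag{10}$$

It remains to pass to all of $\mathcal Y$. We use four facts.

- A small field has $\|y\|_\infty\le1$, because $w_i^2\ge1/n$.
- A field with $\|y\|_\infty\le2^{-k_*}$ is small.
- We have $\|y\otimes y'\|_w\le\|y\|_w\|y'\|_\infty$.
- We have $\|\mathcal K_cy\|_w\le\|y\|_w$. This follows by applying (i) to the matrix with rows $z_j\otimes z_j\otimes y(j)/w_j$, whose Frobenius norm is $\|y\|_w$.

By these facts and (10), the small fields and the tree fields with fewer than $k_*$ edges together form a class closed under $\otimes$, $\mathcal K_1$ and $\mathcal K_2$. This class contains $\mathcal Y$, which proves (iii). ∎

The rest of the proof is deterministic and takes place on this event.

### A.2. The Seminorm

Let $F$ be a matrix with any number of columns, whose rows are indexed by one side of $\mathcal I$. Define

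$$\|F\|_{\mathcal Y}=\inf\Big\{\sum_a\|M_a\|:\ F_i=\sum_aM_a\big(z_i\otimes y_a(i)\big)\text{ for all rows }i\Big\}.$$

The sums are finite, the $M_a$ are linear maps, and $y_a\in\mathcal Y$. Let $F^\perp$ be $(I-\widehat U\widehat U^{\mathsf T})F$ or $(I-\widehat V\widehat V^{\mathsf T})F$, according to the side. Put

$$\|F\|_{\rm row}=\max_i\|F_i\|/w_i,\qquad \|F\|_\circ=\max\{\|F\|_{\mathcal Y},\ \sqrt r\|F\|_{\rm row},\ \sqrt r\|F\|\},$$

$$\psi(F)=\|F^\perp\|_\circ,\qquad |F|=\|F\|+\psi(F).$$

The seminorm $\psi$ measures the part of $F$ outside the true subspace. It satisfies

$$\psi(FA)\le\psi(F)\|A\|,\quad \psi(F)\le2\|F\|_\circ,\quad \|F\|_{\rm row}\le\|F\|_{\mathcal Y}\le|F|,\quad \psi(F)\le n^2\|F\|. \tag{11}$$

The first three statements follow from the definitions, Lemma 1(iii), and $\|\widehat U\|_{\mathcal Y},\|\widehat V\|_{\mathcal Y}\le1$. For the last, let $y(i)$ be $F_i$ divided by the last coordinate of $z_i$, and let $y$ vanish on the other side. Then $\|y\|_w^2\le2\mu\|F\|_F^2$. Rescaling $y$ to be small gives $\|F\|_{\mathcal Y}\le\sqrt{2\mu n}\|F\|_F$, and therefore $\|F\|_\circ\le n^2\|F\|$.

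For an $m\times n$ matrix $Z$, define

$$\Psi(Z)=\max\{\psi(Z),\psi(Z^{\mathsf T})\},$$

$$\|Z\|_\dagger=\max\Big\{\sqrt r\|Z\|,\ r\|\widehat U^{\mathsf T}Z\widehat V\|,\ \sup_{F\ne0}\frac{\psi(ZF)}{|F|},\ \sup_{F\ne0}\frac{\psi(Z^{\mathsf T}F)}{|F|}\Big\}.$$

**Lemma 2.** *Let $F_1$ and $F_2$ have $m$ and $n$ rows, respectively, and at most $r$ columns.*

*(i) $\|\mathcal H(F_1F_2^{\mathsf T})\|_\dagger\le\epsilon|F_1||F_2|$ and $\|N\|_\dagger\le\epsilon\nu$.*

*(ii) If $D=F_1A_2^{\mathsf T}+A_1F_2^{\mathsf T}$, then $|\langle D,\mathcal H(D)\rangle|\le\gamma\big(|F_1|\|A_2\|_F+|F_2|\|A_1\|_F\big)^2$.*

*Proof.* Lemma 1(i) implies, for vectors $a_i$ and $b_j$ indexed by the two sides,

$$\Big|\sum_{i,j}h^{(c)}_{ij}\langle a_i,b_j\rangle\Big|\le\gamma\Big(\sum_i\frac{\|a_i\|^2}{w_i^2}\Big)^{1/2}\Big(\sum_j\frac{\|b_j\|^2}{w_j^2}\Big)^{1/2}. \tag{12}$$

Let $Z_{ij}=h^{(c)}_{ij}(F_1F_2^{\mathsf T})_{ij}$. Testing $Z$ against unit vectors in (12) gives

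$$\|Z\|\le\gamma\|F_1\|_{\rm row}\|F_2\|_{\rm row}. \tag{13}$$

Let $F_3$ have $n$ rows. We claim that

$$\Big\|\sum_jh^{(c)}_{ij}(F_2)_j\otimes(F_3)_j\Big\|\le\gamma\|F_2\|_{\mathcal Y}\|F_3\|_{\mathcal Y},\qquad \|ZF_3\|_\circ\le\gamma\sqrt r\prod_{a=1}^3\|F_a\|_{\mathcal Y}. \tag{14}$$

By multilinearity, it suffices to treat $(F_a)_i=M_a(z_i\otimes y_a(i))$, with $\|M_a\|$ in place of $\|F_a\|_{\mathcal Y}$. Put $y=\mathcal K_c(y_2\otimes y_3)\in\mathcal Y$. Up to a permutation of tensor factors, the sum in (14) equals $\gamma(M_2\otimes M_3)y(i)$. This proves the first bound, and it also gives $\|ZF_3\|_{\rm row}\le\gamma\prod_a\|M_a\|$.

Again up to a permutation of factors,

$$(ZF_3)_i=\gamma(\varphi\otimes M_3)\big(z_i\otimes y_1(i)\otimes y(i)\big),\qquad \varphi(x\otimes x')=\langle M_1x,M_2x'\rangle .$$

The functional $\varphi$ has norm $\|M_1^{\mathsf T}M_2\|_F\le\sqrt r\|M_1\|\|M_2\|$, and $y_1\otimes y\in\mathcal Y$. This bounds $\|ZF_3\|_{\mathcal Y}$. Finally, (13) bounds $\|ZF_3\|$ by $\gamma\|M_1\|\|M_2\|\|F_3\|$. We record this last estimate separately: in (14), the spectral-norm component of $\|ZF_3\|_\circ$ is to be read with $\|F_3\|$ in place of $\|F_3\|_{\mathcal Y}$, and in that form it holds for general $F_a$ directly by (13). Both quantities are at most $|F_3|$, so (11) yields

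$$\psi(ZF_3)\le2\gamma\sqrt r\,\|F_1\|_{\mathcal Y}\|F_2\|_{\mathcal Y}|F_3|. \tag{15}$$

All these bounds also hold with the two sides exchanged.

For (i), take $c=1$. By (13) and (15), only $\widehat U^{\mathsf T}Z\widehat V$ remains to be bounded. Write

$$F_1F_2^{\mathsf T}=\widehat UA\widehat V^{\mathsf T}+F_1^\perp F_2^{\mathsf T}+(F_1-F_1^\perp)(F_2^\perp)^{\mathsf T},\qquad \|A\|\le\|F_1\|\|F_2\|.$$

Apply Lemma 1(ii) to the first term. Apply (13) to the other two, using $\|F^\perp\|_{\rm row}\le\psi(F)/\sqrt r$. This gives $r\|\widehat U^{\mathsf T}Z\widehat V\|\le3\gamma\sqrt r|F_1||F_2|$, and (7) proves the first claim.

For the noise, take $c=2$, and let $F_1,F_2$ be the constant columns $\sqrt{r/m}$ and $\sqrt{r/n}$. Their $\mathcal Y$-norms are at most $1$, and $N=(\varsigma\sqrt{mn}/r)Z$. By (13), (15), Lemma 1(ii) and $r^2\le n$, we get $\|N\|_\dagger=O(\varsigma\sqrt{\mu rn\log n/p})$. This is at most $\epsilon\nu$ by (7).

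For (ii), expand $\sum_{ij}h^{(1)}_{ij}D_{ij}^2$. Bound the two square terms by the first inequality in (14). Bound the cross term by (12), with $a_i=(F_1)_i\otimes(A_1)_i$ and $b_j=(A_2)_j\otimes(F_2)_j$. ∎

### A.3. Tame Matrices and Near-Best Approximations

Call $X=U\Sigma V^{\mathsf T}$ *tame* if $X=0$, or if $\operatorname{rank}X\le r$ and $\Psi(X)\le\sigma_{\min}(X)$. The matrix $\widehat X$ is tame, and $\Psi(E)=\Psi(X)$ always. For nonzero tame $X$, (11) gives

$$\psi(U),\psi(V)\le\Psi(X)/\sigma_{\min}(X)\le1,\qquad |U|,|V|\le2. \tag{16}$$

**Lemma 3.**

*(i) For all $D,Z$, we have $|\langle D,Z\rangle|\le\frac{\operatorname{rank}D}{r}\big(\|D\|+2\Psi(D)\big)\|Z\|_\dagger$.*

*(ii) For all $Y$ and $k$, we have $\Psi(\mathcal P_k(Y))\le\Psi(Y)$.*

*(iii) If $D$ is a difference of two tame matrices, then $|\langle D,\mathcal H(D)\rangle|\le3\epsilon\|D\|_F^2$.*

*(iv) If $X$ is tame and $\Lambda=\|E\|+\Psi(X)+\nu$, then*

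$$\|W\|_\dagger\le3\epsilon\Lambda,\qquad \big|\Phi(X)-\|E\|_F^2\big|=O(\epsilon\Lambda^2),\qquad |E_{ij}|\le3w_iw_j\Lambda .$$

*(v) If $X\ne0$ is tame and $\zeta=P_X(G+\beta\zeta')$, then*

$$\Psi(X+\zeta)\le2\|W\|_\dagger+|\beta|\Psi(\zeta')+\Psi(X)\|\zeta\|/\sigma_{\min}(X).$$

*Proof.* (i) Split

$$D=\widehat U\widehat U^{\mathsf T}D\widehat V\widehat V^{\mathsf T}+(I-\widehat U\widehat U^{\mathsf T})D+\widehat U\widehat U^{\mathsf T}D(I-\widehat V\widehat V^{\mathsf T}). \tag{17}$$

Each term has rank at most $\operatorname{rank}D$, and the last two have norm at most $\Psi(D)/\sqrt r$. Now use the duality of the nuclear and spectral norms.

(ii) A truncated SVD is obtained from $Y$ by multiplying by an orthogonal projector, on either side. Apply (11).

(iii) For $D=X'-X$, we have the orthogonal decomposition $D=U'U'^{\mathsf T}D+(I-U'U'^{\mathsf T})DVV^{\mathsf T}$. Lemma 2(ii) and (16) give the bound $8\gamma\|D\|_F^2$.

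(iv) Write $E=\widehat U(E^{\mathsf T}\widehat U)^{\mathsf T}+(EV)^\perp V^{\mathsf T}$. Both $|E^{\mathsf T}\widehat U|$ and $|(EV)^\perp|$ are at most $\|E\|+\Psi(X)$. Lemma 2(i) gives $\|\mathcal H(E)\|_\dagger+\|N\|_\dagger\le3\epsilon\Lambda$, and (11) gives the entrywise bound. The estimate for $\Phi$ follows from (8) and (i).

(v) By (3),

$$X+\zeta=(\widehat X+W+\beta\zeta')VV^{\mathsf T}+UU^{\mathsf T}\zeta(I-VV^{\mathsf T}).$$

Apply $\psi$ and use (11) and (16). The transpose is treated in the same way. ∎

The first assertion of the next lemma appears in Gu (2015).

**Lemma 4.** *If $X$ has rank $k\ge1$ and $\|E\|_F^2\le T_k+\Delta^2$ with $\Delta\ge0$, then*

$$\|E\|^2\le\sigma_{k+1}^2+\Delta^2,\qquad \|P_X(E)\|_F\le\sqrt2\,\Delta,\qquad \sigma_{\min}(X)\ge\sigma_k-\Delta .$$

*Proof.* The first claim follows from Weyl's inequality $\sigma_j(E)\ge\sigma_{k+j}$. Next,

$$\|E\|_F^2=\|EV\|_F^2+\|\widehat X-\widehat XVV^{\mathsf T}\|_F^2\ge\|EV\|_F^2+T_k.$$

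Thus $\|EV\|_F\le\Delta$, and likewise $\|U^{\mathsf T}E\|_F\le\Delta$. This gives the second claim. Finally, let $xuv^{\mathsf T}$ be the last singular component of $X$. Removing it leaves a matrix of rank $k-1$, so

$$T_k+\sigma_k^2\le\|E+xuv^{\mathsf T}\|_F^2\le T_k+(x+\Delta)^2 .\qquad∎$$

### A.4. The Inner Iteration

Call $X$ *admissible* if its rank $k$ lies between $1$ and $r$, if $\sigma_k\ge\nu/3$, and if

$$\Psi(X)\le\delta\sigma_k,\qquad \|E\|_F^2\le T_k+3\delta\sigma_k^2,\qquad \Phi(X)\le T_k+\delta(1+k/r)\sigma_k^2. \tag{18}$$

By Lemma 4, an admissible $X$ has $\|E\|\le1.01\sigma_k$ and $\sigma_{\min}(X)\ge0.99\sigma_k$. In particular, it is tame.

**Lemma 5.** *If $X_0$ is admissible, then NRCG is well defined and all its iterates are admissible. Its output $X$ is admissible, satisfies $f(X)\le f(X_0)$, and obeys*

$$\Psi(X)=O(\epsilon\lambda),\qquad \|\Gamma\|_F=O(\epsilon\lambda/r^2),\qquad\text{where }\lambda=\|E\|+\nu. \tag{19}$$

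*Proof.* Put $s=\sigma_k$, $\lambda_l=\|E_l\|+\nu$ and $a_l=\max\{\Psi(X_l),\frac12\Psi(\zeta_{l-1})\}$. We show by induction that $X_l$ is admissible and $a_l\le\delta s$.

*Contraction of the seminorm.* The induction hypothesis gives $\lambda_l\le5s$ and $\|W_l\|_\dagger\le3\epsilon(\lambda_l+a_l)$. By Lemma 4,

$$\tfrac23\|\zeta_l\|_F\le\|\Gamma_l\|_F\le\sqrt{6\delta}\,s+\sqrt{2r}\|W_l\|=O(\sqrt\delta\,s).$$

Lemma 3(v) therefore yields

$$\Psi(X_l+\zeta_l)\le6\epsilon\lambda_l+\big(6\epsilon+\tfrac12+O(\sqrt\delta)\big)a_l\le6\epsilon\lambda_l+\tfrac34a_l .$$

Now use $\zeta_l=(X_l+\zeta_l)-X_l$ and $X_l+\theta\zeta_l=(1-\theta)X_l+\theta(X_l+\zeta_l)$, together with Lemma 3(ii). For every trial step $\theta\in[\frac18,1]$, we get

$$a_{l+1}\le\tfrac{31}{32}a_l+6\epsilon\lambda_l\le\delta s, \tag{20}$$

provided $K\ge960$. With $\xi=\theta\zeta_l$, the trial point $X^+=\mathcal P_k(X_l+\xi)$ satisfies $\|X^+-X_l\|_F\le2\|\xi\|_F=O(\sqrt\delta\,s)$. Hence $X^+$ has rank $k$, is tame, and satisfies $\|\widehat X-X^+\|\le2s$.

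*Existence of a step.* In bases that extend the singular vectors of $X_l$,

$$X_l+\xi=\begin{pmatrix}A&A_1\\A_2&0\end{pmatrix},\qquad \|A^{-1}\|\le\frac1{0.9s}.$$

Replacing the zero block by $A_2A^{-1}A_1$ gives a matrix of rank $k$. Since the truncated SVD is optimal in nuclear norm, $\|X_l+\xi-X^+\|_*\le\|\xi\|_F^2/(1.8s)$. In particular, $\|X^+-X_l\|_F\le1.01\|\xi\|_F$. Using $\|G_l\|\le1.1s$, (9) and Lemma 3(iii), we obtain

$$f(X^+)\le f(X_l)-\theta\langle\Gamma_l,\zeta_l\rangle+2\theta^2\|\zeta_l\|_F^2 .$$

The condition on $\beta_l$, which $\beta_l=0$ always meets, implies $2\langle\Gamma_l,\zeta_l\rangle\ge\max\{\|\zeta_l\|_F^2,\|\Gamma_l\|_F^2\}$. So $\theta=\frac18$ is permitted, and every permitted step satisfies

$$f(X_{l+1})\le f(X_l)-\|\Gamma_l\|_F^2/64. \tag{21}$$

The third condition in (18) is therefore preserved. The second follows from it by Lemma 3(iv), for large $K$. This completes the induction.

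*Finite termination.* Suppose NRCG returns $X=X_l$. Let $\bar\lambda$ be the maximum of $\lambda_j$ over $l-L\le j\le l$. For these $j$, Lemma 3(iii) and $|\Xi|\le2pmn$ give $\sqrt{f(X_j)}=O(\sqrt r\,\bar\lambda+\varsigma\sqrt{mn})$. By (7), $\varsigma\sqrt{mn}\le\epsilon\nu\sqrt{pm/(r\log n)}$. The stopping test and (7) then imply

$$\|\Gamma_j\|_F\le\frac{\sqrt{f(X_j)}}{pm}=O\Big(\frac{\epsilon\bar\lambda}{r^2L}\Big).$$

Each step has length at most $3\|\Gamma_j\|_F$, so the total movement in this window is $O(\epsilon\bar\lambda)$. Hence $\bar\lambda\le2\lambda$, which proves the bound on $\Gamma$.

The last inequality in (11) gives $a_{l-L+1}\le n^2\bar\lambda$. Iterating (20), we find

$$\Psi(X)\le(31/32)^{L-1}n^2\bar\lambda+192\epsilon\bar\lambda\le(2/n+192\epsilon)\bar\lambda=O(\epsilon\lambda).$$

*No termination.* Any $L+1$ consecutive executed steps include one with $\|\Gamma_j\|_F^2>\epsilon_{in}f(X_j)$. By (21), each such block multiplies $f$ by at most $1-\epsilon_{in}/64$. If NRCG never returns, then $f(X_l)$ and the step lengths tend to zero geometrically. The iterates thus converge to an admissible $X$ with $f(X)=0$ and $G=0$. Passing to the limit superior in (20) gives $\Psi(X)\le192\epsilon\lambda$. ∎

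### A.5. Proof of Theorem 1

We argue by induction on $t$. Suppose that $X=X^t$ is either $0$ or the output of NRCG from an admissible start. Write $k=k_t$, $\sigma=\sigma_{k+1}$ and $\lambda=\|E\|+\nu$. Then (19) holds, $\sigma\le\|E\|\le\lambda$, and $\|W\|_\dagger=O(\epsilon\lambda)$.

**Step 1: The matrix $X+Q$.** Put $W'=W-\Gamma$ and $Y=X+Q=\widehat X+W'$. Then

$$\sqrt r\|W'\|+r\|\widehat U^{\mathsf T}W'\widehat V\|=O(\epsilon\lambda).$$

Apply Weyl's inequality to $Y$ and to $\widehat U^{\mathsf T}Y\widehat V$. For every $j$, this gives

$$\sigma_j-O(\epsilon\lambda/r)\le\sigma_j(Y)\le\sigma_j+O(\epsilon\lambda). \tag{22}$$

The row and column spaces of $Q$ are orthogonal to those of $X$. Thus the nonzero singular values of $Y$ are those of $X$ together with those of $Q$. Denote the singular values of $Q$ by $q_1\ge q_2\ge\cdots$.

We claim that

$$\|\widehat X-\mathcal P_{k'}(Y)\|_F^2\le T_{k'}+O(\epsilon\lambda^2)\qquad\text{for }k\le k'\le r. \tag{23}$$

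Let $D=\mathcal P_{k'}(Y)-\mathcal P_{k'}(\widehat X)$. Expanding $\|Y-\mathcal P_{k'}(Y)\|_F^2\le\|Y-\mathcal P_{k'}(\widehat X)\|_F^2$ bounds the left side of (23) by $T_{k'}+2\langle D,W'\rangle$. The matrix $D$ has rank at most $2r$ and norm at most $2\sigma+2\|W'\|=O(\lambda)$. The last two terms in its decomposition (17) have norm at most $\|W'\|$. Hence

$$|\langle D,W'\rangle|\le2r\|D\|\|\widehat U^{\mathsf T}W'\widehat V\|+4r\|W'\|^2=O(\epsilon\lambda^2),$$

which proves (23).

**Step 2: Accuracy and stopping.** We show that

$$\|E\|_F^2\le T_k+O(\delta)(\sigma+\nu)^2. \tag{24}$$

This is trivial if $k=0$, and follows from (18) if $\sigma\ge\sigma_k/2$. Otherwise, $Q=E+W'$ and Lemma 4 give

$$\|Q\|\le\sigma+O(\sqrt\delta)\sigma_k<\sigma_{\min}(X).$$

Thus $X=\mathcal P_k(Y)$. By (23) and Lemma 4, $\lambda\le\sigma+\nu+O(\sqrt\epsilon)\lambda$. So $\lambda\le2(\sigma+\nu)$, and (23) gives (24).

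By (24) and Lemma 4, both $\|E\|$ and $\|Q\|$ lie within $0.01(\sigma+\nu)$ of $\sigma$. Lemma 3(iv), (19) and $w_iw_j\le2\mu r/\sqrt{mn}$ now give the entrywise bound in (6). This proves (c).

If $\|Q\|\le2\nu$, then $\sigma\le2.1\nu$ and $\|E\|\le3\nu$, which proves (d). In the remaining steps we may assume $\|Q\|>2\nu$. Then

$$\sigma>\nu,\qquad k<r,\qquad \lambda\le3\sigma,\qquad 0.98\sigma\le q_1\le(1+O(\delta))\sigma .$$

**Step 3: The new directions.** Put $k'=k+\rho_t$ and $X'=X+Q_+$. Since $\eta\ge\frac12$, all $k'$ nonzero singular values of $X'$ are at least $0.49\sigma$. By (22), $\sigma_{k'}\ge\sigma/3>\nu/3$. In particular, $k'\le r$.

Write $Q_+=U_+\Sigma_+V_+^{\mathsf T}$. Since $V^{\mathsf T}V_+=0$,

$$U_+\Sigma_+=QV_+=\widehat XV_++WV_+-UU^{\mathsf T}\Gamma V_+ .$$

Hence $\psi(U_+)\le O(\epsilon)(1+\psi(V_+))$. The same bound holds with $U_+$ and $V_+$ exchanged. Both quantities are finite, so both are $O(\epsilon)$. It follows that $\Psi(Q_+)$ and $\Psi(X')$ are $O(\epsilon\sigma)$.

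Lemma 3(v) with $\beta=0$ gives $\Psi(X+\Gamma)=O(\epsilon\sigma)$; this is trivial if $X=0$. The warm start $X_0=\mathcal P_{k'}(X'+\Gamma)$ therefore satisfies

$$\Psi(X_0)=O(\epsilon\sigma),\qquad \|X_0-X'\|_F\le2\|\Gamma\|_F=O(\epsilon\sigma/r^2).$$

Thus $X'$ and $X_0$ are tame and have rank $k'$. Their errors and gradients have spectral norm $O(\sigma)$.

**Step 4: Decrease of the objective.** By (9) and Lemma 3(iii),

$$\Phi(X_0)\le\Phi(X')+O(\epsilon\sigma^2/r). \tag{25}$$

Lemmas 2(i) and 3(i) give $|\langle Q_+,\mathcal H(Q_+)\rangle|=O(\epsilon\rho_t\sigma^2/r)$. Since $\langle G,Q_+\rangle=\|Q_+\|_F^2$, another use of (9) yields

$$\Phi(X_0)\le\Phi(X)-\sum_{j\le\rho_t}q_j^2+O(\epsilon\rho_t\sigma^2/r). \tag{26}$$

**Step 5: The warm start is admissible.** The first condition in (18) holds for large $K$. The second follows from the third by Lemma 3(iv). For the third, we distinguish two cases.

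Suppose that $k=0$ or $\sigma_{\min}(X)\ge q_{\rho_t+1}$. Then $X'$ is a rank-$k'$ truncated SVD of $Y$. By (23), Lemma 3(iv) and (25),

$$\Phi(X_0)\le T_{k'}+O(\epsilon\sigma^2)\le T_{k'}+\delta\sigma_{k'}^2 .$$

Suppose instead that $k\ge1$ and $\sigma_{\min}(X)<q_{\rho_t+1}$. For $j\le\rho_t$, at most $(k-1)+(j-1)$ singular values of $Y$ exceed $q_j$. Hence $q_j\ge\sigma_{k+j-1}(Y)$, and (22) gives

$$\sum_{j\le\rho_t}q_j^2\ge T_k-T_{k'}+\sigma_k^2-\sigma_{k'}^2-O(\epsilon\rho_t\sigma_k^2/r).$$

Insert this and the bound (18) for $X$ into (26). For large $K$, the error terms total at most $\delta\rho_t\sigma_k^2/r$. Therefore

$$\Phi(X_0)\le T_{k'}+\sigma_{k'}^2-\big(1-\delta(1+k'/r)\big)\sigma_k^2\le T_{k'}+\delta(1+k'/r)\sigma_{k'}^2 .$$

So $X_0$ is admissible, and Lemma 5 continues the induction. The rank increases strictly and never exceeds $r$, which gives $\iota\le r$. All iterates are tame, so (a) follows from (11), (16) and Lemma 3(iii).

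**Step 6: The rate.** We always have $q_j\ge\sigma_{k+j}(Y)$. Also, $T_k-T_{k'}\ge\rho_tT_k/(r-k)$ and $\sigma^2\le T_k$. From (22) and (26),

$$\Phi(X^{t+1})\le\Phi(X_0)\le\Phi(X)-(1-O(\epsilon))\frac{\rho_t}{r-k}T_k .$$

By (24) and Lemma 3(iv), $0<\Phi(X)\le(1+O(\delta))T_k$. This proves (5).

Finally, if $\rho_t<\rho$, then $q_{\rho_t+1}<\eta q_1$. By (22), $\sigma_{k'+1}\le q_{\rho_t+1}+O(\epsilon\sigma)\le(\eta+O(\delta))\sigma$. This completes (b). ∎

### A.6. Proof of Corollary 1

Part (d) gives $X^\iota=\widehat X$. If $\rho=1$, then $k_t=t$, so $\iota=r$.

By (21) and Step 6, $f$ never increases along the sequence of inner iterates and warm starts. There are at most $r$ calls to NRCG. Hence the first $S$ inner steps contain at least $S/(L+1)-r$ disjoint blocks of $L+1$ consecutive steps, each within one call. As in the proof of Lemma 5, each block multiplies $f$ by at most $1-\epsilon_{in}/64$. The claim follows from part (a) and $r\le\epsilon_{in}^{-1}$. ∎
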